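# Sharp logarithmic stability for BV diffusion coefficients under gradient bounds in dimension $d\ge3$, and its application to TV regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation (TV) regularization is a standard way to recover a discontinuous coefficient $u$ in $-\nabla\cdot(u\nabla y)=f$ from one observation of $\nabla y$. We study what this observation says about a general coefficient of bounded variation. Suppose that $f\ge0$ and that the exact state satisfies $\|\nabla y\|_{L^q}\le M\phi(q)$ for all $q\ge1$, with $\phi$ nondecreasing. Put $S_\phi(\delta)=\sum_{1\le j\le 1+\log_2(1/\delta)}1/\phi(j)$. On TV-bounded sets of uniformly elliptic coefficients, a data error $\delta$ changes the flux $u\nabla y$ by at most $CS_\phi(\delta)^{-1/2}$ in $L^2$. The same bound holds for the coefficient if $f$ is uniformly positive. We prove matching lower bounds on convex polyhedra of dimension $d\ge3$, for sufficiently large contrast and a priori bounds. The flux estimate is sharp for every fixed bounded nonzero source $f\ge0$ that vanishes near a point of a facet. The coefficient estimate is sharp as an estimate uniform over positive sources. In these settings the modulus of stability for Lipschitz states is $(\log(1/\delta))^{-1/2}$, and uniqueness holds if and only if $\sum_j1/\phi(j)=\infty$. The convex $L^2$-TV energy model attains the upper bounds without a source condition.

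**Keywords:** coefficient identification, total variation, conditional stability, identifiability, optimal convergence rate

**AMS subject classifications:** 35R30, 65N21, 26B30, 35J25

## 1 Introduction

A basic inverse problem for elliptic equations is to find the diffusion coefficient $u$ in

$$-\nabla\cdot(u\nabla y)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad y\in H^1_0(\Omega),\tag{1.1}$$

from one noisy observation $\nabla y_\delta\in L^2(\Omega)^d$ of $\nabla y$. We write $y(u)$ for the solution, $\sigma(u)=u\nabla y(u)$ for the flux, and $\|\cdot\|$ for the $L^2(\Omega)$ norm. A coefficient that may jump is usually sought in

$$K=\{u\in BV(\Omega):\ a_0\le u\le a_1\ \text{a.e.}\},\qquad 0<a_0<a_1,$$

and can be computed from the convex model

$$\min_{u\in K}\ \mathcal J(u):=\frac12\int_\Omega u|\nabla y(u)-\nabla y_\delta|^2dx+\frac\alpha2\|u\|^2+\tau\|u\|_{TV}.\tag{1.2}$$

Numerical methods for TV models of this problem include the augmented Lagrangian method of [10]. Feng and Tian [14] recently proposed a linearly convergent inexact ADMM and applied it to a discretization of (1.2) for $d\le2$. Their theory concerns the distance to the regularized solution, and they examine the distance to the true coefficient numerically. Hào and Quyen [15] obtained Bregman convergence rates for the energy functional with a TV penalty. These rates assume a source condition and refer to a TV-minimizing coefficient among those that fit the data.

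Identifiability and stability have been studied under additional regularity, see [2, 4, 18]. The closest result to ours is due to Bonito, Cohen, DeVore, Petrova and Welper [6]. For uniformly positive bounded sources they proved Hölder stability for $H^1$ coefficients and, under further conditions, for $H^s$ coefficients with $s>1/2$. These classes exclude jumps, and [6] treats piecewise constant coefficients separately.

Uniqueness is tied to the chain rule for the divergence. For a bounded flux and BV coefficients, qualitative uniqueness can be deduced from the theory of Anzellotti pairings [11]. See [5] for a planar chain rule, and [12] for its failure for general bounded fields in higher dimensions. The recent nonuniqueness results [17, 20] for rough scalar conductivities concern boundary data, whereas here the state is observed in all of $\Omega$.

### 1.1 Motivations and goals

The model (1.2) makes sense in three dimensions. Before solving it accurately, one should know whether the data determine an element of $K$, and with what precision. We answer this in terms of the integrability of the observed gradient.

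Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing, and define

$$K_\phi(M)=\{u\in K:\ \|u\|_{TV}\le M,\ \ \|\nabla y(u)\|_{L^q(\Omega)}\le M\phi(q)\ \text{for all }q\ge1\},$$

$$S_\phi(\delta)=\sum_{1\le j\le1+\log_2(1/\delta)}\frac1{\phi(j)},\qquad 0\le\delta\le1.$$

For $\delta=0$ the sum runs over all $j\ge1$ and may be infinite, in which case $S_\phi(0)^{-1/2}=0$.

Our first goal is an upper bound. Let $0\le f\in L^2(\Omega)$, $u\in K_\phi(M)$, and $\tilde u\in K$ with $\|\tilde u\|_{TV}\le M$. Theorem 2.2 shows that

$$\|\nabla y(u)-\nabla y(\tilde u)\|\le\delta\quad\Longrightarrow\quad\|\sigma(u)-\sigma(\tilde u)\|\le C\,S_\phi(\delta)^{-1/2}.\tag{1.3}$$

The same bound holds for $\|u-\tilde u\|$ if $f\ge f_0>0$. Nothing is assumed about the geometry of the jump sets.

Our second goal is to show that this order is exact for every $\phi$ when $d\ge3$. Here $\Omega$ is a convex polyhedron, and $a_1/a_0$ and $M$ are large. Theorem 3.5 proves that (1.3) is sharp for each fixed bounded source $f\ge0$, $f\not\equiv0$, that vanishes near a point of a facet. This covers sources with compact support in $\Omega$. Corollary 3.6 proves that the coefficient estimate is sharp uniformly over positive sources. In these settings we obtain the following moduli as $\delta\to0$.

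| Gradient of the state | $\phi(q)$ | Exact modulus of stability |
|---|---|---|
| bounded | $1$ | $(\log\frac1\delta)^{-1/2}$ |
| exponentially integrable | $q$ | $(\log\log\frac1\delta)^{-1/2}$ |
| slightly less integrable | $q\log^2(e+q)$ | uniqueness fails |

Thus in three dimensions a TV bound gives no Hölder stability, even for smooth coefficients with uniformly Lipschitz states. The first row is the usual situation for piecewise smooth media, see the gradient bounds in [16].

Our third goal is to show that (1.2) attains the upper bounds, with a parameter choice that does not depend on $\phi$ or $M$ (Theorem 4.1).

The upper bound starts from the energy identity of [6]. Mollifying its test function leaves an error of order one at every jump. We use instead a test function that is exact for two-valued functions, and prove that the errors of local two-valued approximation are summable over all scales. That proof counts intervals on lines, an idea we know from Cheeger, Kleiner and Naor [9]. Measuring unboundedness by the growth of $L^q$ norms follows Yudovich [19].

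The lower bound is related to the self-similar flows of Aizenman [1] and Depauw [13], and to the logarithmic cost of mixing in [7]. The additional difficulty is that our field must be a gradient multiplied by a uniformly elliptic scalar. As in [8], we recover this scalar by integrating along gradient lines.

### 1.2 Organization

Section 2 proves the stability estimate. Section 3 constructs the examples that show its sharpness. Section 4 applies both results to (1.2), and section 5 lists the questions that remain open. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Stability for the problem (1.1)

Throughout the paper we make the following assumption.

**Assumption 1.** *The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $f\in L^2(\Omega)$ is nonnegative, and $\phi:[1,\infty)\to[1,\infty)$ is nondecreasing.*

The monotonicity of $\phi$ gives

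$$\sum_{j=1}^{lJ}\frac1{\phi(j)}\le l\sum_{j=1}^{J}\frac1{\phi(j)},\qquad l,J\in\mathbb N.\tag{2.1}$$

### 2.1 Approximation of a BV function by two values

Let $\rho\in BV(\mathbb R^d)$ with $|\rho|\le b$, and let $r=2^{-j}$ with $j\ge1$. For $z\in r\mathbb Z^d$ put $Q_z=z+[-r,r]^d$ and $B_z=B(z,\kappa r)$. We take $\kappa=\kappa(d)$ so large that

$$Q_z\subset B_z\quad\text{and}\quad |B(x,\kappa r)\setminus B_z|\le|B_z|/15\quad\text{for }x\in Q_z.$$

Let $\rho_z^-\le\rho_z^+$ be quantiles of orders $1/3$ and $2/3$ of $\rho$ on $B_z$. Then each of the sets

$$\{\rho<\rho_z^-\},\qquad\{\rho_z^-<\rho<\rho_z^+\},\qquad\{\rho>\rho_z^+\}\tag{2.2}$$

occupies at most one third of $B_z$. Define

$$G_j=\frac1r\sum_{z\in r\mathbb Z^d}\mathbf 1_{Q_z}\,|\rho-\rho_z^-|\,|\rho-\rho_z^+|.$$

Poincaré's inequality bounds each integral $\int G_j$ separately. The point of the next lemma is that their sum obeys the same bound.

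**Lemma 2.1.** *With $C$ depending only on $d$, we have*

$$\sum_{j\ge1}\int_{\mathbb R^d}G_j\,dx\le Cb\,|D\rho|(\mathbb R^d),\tag{2.3}$$

$$\sum_{z\in r\mathbb Z^d}\int_{Q_z}|\rho-\rho_z^\pm|\,dx\le Cr\,|D\rho|(\mathbb R^d).\tag{2.4}$$

*Proof.* Let $\bar\rho_z$ be the mean of $\rho$ on $B_z$. Each of the sets $\{\rho\le\rho_z^\pm\}$ and $\{\rho\ge\rho_z^\pm\}$ occupies at least a third of $B_z$. Hence

$$|B_z|\,|\rho_z^\pm-\bar\rho_z|\le3\int_{B_z}|\rho-\bar\rho_z|.$$

Now (2.4) follows from Poincaré's inequality and the bounded overlap of the balls.

To prove (2.3), for $\mathbf t=(t_1,t_2)\in[-b,b]^2$ put $\chi_{\mathbf t}=(\mathbf 1_{\{\rho>t_1\}},\mathbf 1_{\{\rho>t_2\}})$. Let $N(x,h)$ be the area of the set of $\mathbf t$ for which $\chi_{\mathbf t}(x)$ differs from both $\chi_{\mathbf t}(x+h)$ and $\chi_{\mathbf t}(x-h)$. We claim that

$$|\rho(x)-\rho_z^-|\,|\rho(x)-\rho_z^+|\le\frac5{|B_z|}\int_{|h|<\kappa r}N(x,h)\,dh,\qquad x\in Q_z.\tag{2.5}$$

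If the left side is nonzero, then $x$ belongs to one of the sets (2.2). Write this set as $\{\rho\in I\}$, with $I$ an open interval. It occupies at most $2/5$ of $B(x,\kappa r)$. So for at least one fifth of the vectors $h$, neither $\rho(x+h)$ nor $\rho(x-h)$ lies in $I$. For such an $h$ there are two cases.

- Both values lie on the same side of $I$. Then $\mathbf t$ is counted whenever $t_1$ lies strictly between $\rho(x)$ and the endpoint of $I$ on that side, for any $t_2$. Thus $N(x,h)$ is at least $2b$ times one factor on the left of (2.5), and the other factor is at most $2b$.
- They lie on opposite sides. Then $I=(\rho_z^-,\rho_z^+)$, and every $\mathbf t\in(\rho_z^-,\rho(x))\times(\rho(x),\rho_z^+)$ is counted.

In both cases $N(x,h)$ is at least the left side of (2.5), which proves the claim.

We have $\sum_j2^{j(d+1)}\mathbf 1_{\{|h|<\kappa2^{-j}\}}\le C|h|^{-d-1}$. Therefore (2.5) and polar coordinates give

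$$\sum_{j\ge1}\int G_j\,dx\le C\int_{\mathbb S^{d-1}}\int_{\mathbb R^d}\int_0^\infty N(x,\ell\omega)\,\frac{d\ell}{\ell^2}\,dx\,d\omega.\tag{2.6}$$

Fix $\omega$, and fix $\mathbf t$ such that both level sets have finite perimeter. On almost every line parallel to $\omega$, the function $\chi_{\mathbf t}$ agrees almost everywhere with a step function. The integral over these lines of its number of jumps is at most $\operatorname{Per}\{\rho>t_1\}+\operatorname{Per}\{\rho>t_2\}$, by the slicing theorem [3, Theorem 3.103].

Suppose that $x$ lies in a maximal interval $I'$ on which the step function is constant, and that its values at $x\pm\ell\omega$ both differ from its value at $x$. Then $I'$ is bounded and $\ell\ge|I'|/2$. The contribution of $I'$ to the integral in $x$ and $\ell$ is therefore at most

$$|I'|\int_{|I'|/2}^\infty\frac{d\ell}{\ell^2}=2.$$

So each line contributes at most twice its number of jumps. Integrating over the lines, over $\mathbf t$ and over $\omega$, and using the coarea formula $\int\operatorname{Per}\{\rho>t\}\,dt=|D\rho|(\mathbb R^d)$, we obtain (2.3) from (2.6). □

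### 2.2 Stability and uniqueness

**Theorem 2.2.** *Let Assumption 1 hold. Let $u\in K_\phi(M)$, and let $\tilde u\in K$ satisfy $\|\tilde u\|_{TV}\le M$ and $\|\nabla y(u)-\nabla y(\tilde u)\|\le\delta$, where $0\le\delta\le1$. Then*

$$\|(u-\tilde u)\nabla y(u)\|+\|\sigma(u)-\sigma(\tilde u)\|\le C\,S_\phi(\delta)^{-1/2}.\tag{2.7}$$

*If in addition $f\ge f_0>0$, then*

$$\|u-\tilde u\|\le C\,S_\phi(\delta)^{-1/2}.\tag{2.8}$$

*The constants depend only on $\Omega,a_0,a_1,M,\phi$, on an upper bound for $\|f\|$, and in (2.8) on $f_0$.*

*Proof.* Write $y=y(u)$, $\sigma=\sigma(u)$, $\rho=(\tilde u-u)/u$ and $e=\tilde u\nabla(y-y(\tilde u))$. Then $\|e\|\le a_1\delta$, and the two state equations give

$$\int_\Omega\sigma\cdot\nabla v=\int_\Omega fv,\qquad\int_\Omega\rho\,\sigma\cdot\nabla v=\int_\Omega e\cdot\nabla v,\qquad v\in H_0^1(\Omega).\tag{2.9}$$

The maximum principle and the bound on $\|\nabla y\|_{L^{2d}}$ give $0\le y\le C$. We also have $\|\nabla y\|_{L^4}\le C$. Extend $\rho$ by zero to $\mathbb R^d$. Then $|\rho|\le C$ and $|D\rho|(\mathbb R^d)\le C$, so Lemma 2.1 applies.

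Fix $j\ge1$ with $\delta\le4^{-j}$, and put $r=2^{-j}$ and $\varepsilon=2^{-j/4}$. Let $\eta_z$, $z\in r\mathbb Z^d$, be the tensor product hat functions. They are supported in $Q_z$, sum to one, and satisfy $|\nabla\eta_z|\le C/r$. Define the bounded Lipschitz functions

$$p=\sum_z\eta_z\,\rho_z^-\rho_z^+,\qquad w=\sum_z\eta_z\,(\rho_z^-+\rho_z^+).$$

Since $\sum_z\nabla\eta_z=0$, we have

$$|\nabla p-\rho\nabla w|=\Big|\sum_z\nabla\eta_z\,(\rho-\rho_z^-)(\rho-\rho_z^+)\Big|\le CG_j.\tag{2.10}$$

By (2.4) and boundedness,

$$\|p-\rho^2\|+\|w-2\rho\|\le C\sqrt r.\tag{2.11}$$

Let $\theta(y)$ be either $y$ or $\min\{y/\varepsilon,1\}$. Take $v=p\,\theta(y)$ in the first equation of (2.9) and $v=w\,\theta(y)$ in the second. Subtracting gives

$$\int_\Omega fp\,\theta(y)+\int_\Omega(w\rho-p)\,\theta'(y)\,u|\nabla y|^2=\int_\Omega\theta(y)\,\sigma\cdot(\nabla p-\rho\nabla w)+\int_\Omega e\cdot\nabla(w\,\theta(y)).$$

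Both $f$ and $|\nabla y|^2$ are bounded in $L^2$. By (2.11), replacing $p$ and $w\rho-p$ by $\rho^2$ on the left therefore costs at most $C\sqrt r/\varepsilon$. The last integral is at most $C\delta(1/r+1/\varepsilon)$. Using (2.10), we find

$$\int_\Omega\rho^2\big(f\theta(y)+\theta'(y)u|\nabla y|^2\big)\le C\int_\Omega|\sigma|G_j+C2^{-j/4}.\tag{2.12}$$

Put $\Lambda=4a_1M\phi(j)$. Then

$$\int_{\{|\sigma|>\Lambda\}}|\sigma|\le\Lambda^{1-j}\|\sigma\|_{L^j}^j\le4^{-j}\Lambda.$$

Since $G_j\le C2^j$, it follows that

$$\int_\Omega|\sigma|G_j\le C\phi(j)\Big(\int G_j+2^{-j}\Big).\tag{2.13}$$

Let $\mathcal E=\|(u-\tilde u)\nabla y\|^2$. With $\theta(y)=y$, the estimates (2.12) and (2.13) give

$$\frac{\mathcal E}{\phi(j)}\le C\Big(\int G_j+2^{-j/8}\Big).\tag{2.14}$$

Now suppose that $f\ge f_0>0$. Then $y(x)\ge c\operatorname{dist}(x,\partial\Omega)^2$, with $c$ depending only on $\Omega,a_0,a_1,f_0$, by [6, proof of Lemma 3.7]. Hence $|\{y<\varepsilon\}|\le C\sqrt\varepsilon=C2^{-j/8}$. The second choice of $\theta$ thus gives (2.14) for $\mathcal E=\|u-\tilde u\|^2$ as well.

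In either case we sum (2.14) over $1\le j\le\frac12\log_2(1/\delta)$. The sum of the right sides is bounded by (2.3). For $\delta\le1/4$, inequality (2.1) then yields $\mathcal E\le C/S_\phi(\delta)$. For $\delta>1/4$ this bound is trivial.

Finally,

$$\|\sigma(u)-\sigma(\tilde u)\|\le\|(u-\tilde u)\nabla y\|+a_1\delta,$$

and $\delta\le CS_\phi(\delta)^{-1/2}$ because $S_\phi(\delta)\le1+\log_2(1/\delta)$. □

The case $\delta=0$ gives a uniqueness criterion that involves only the exact data.

**Corollary 2.3.** *Let Assumption 1 hold with $f\ge f_0>0$, and let $u\in K$ satisfy*

$$\sum_{j\ge1}\|\nabla y(u)\|_{L^j(\Omega)}^{-1}=\infty.$$

*Then $u$ is the only element of $K$ with state $y(u)$.*

*Proof.* All the norms are finite, since otherwise the series would have only finitely many nonzero terms. The function $\phi(q)=1+|\Omega|^{-1/q}\|\nabla y(u)\|_{L^q}$ is nondecreasing and comparable to $\|\nabla y(u)\|_{L^q}$. Apply (2.8) with $\delta=0$ and $M$ large. □

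## 3 Sharpness of the stability estimate for $d\ge3$

In this section $d\ge3$ and $x=(x',t)\in\mathbb R^{d-1}\times\mathbb R$. We construct a potential whose gradient lines pass through nested cubes, in such a way that all lines starting on certain segments of fixed length cross the same tiny cube. A modification inside the smallest cubes hardly changes the data, but it redistributes the flux along these whole segments.

### 3.1 Channels

A *channel* is a function $Y\in C^\infty(\mathbb R^d)$ such that $\partial_tY>0$ and $Y-t$ has compact support. It is a channel *in* a set if this support lies in the interior of that set. Its gradient lines solve

$$\frac{dx'}{dt}=\frac{\nabla_{x'}Y}{\partial_tY}.$$

The *label* $X(x)\in\mathbb R^{d-1}$ is the horizontal position, for $t\ll0$, of the line through $x$. The *transfer map* $H$ sends the label of a line to its position for $t\gg0$.

For a smooth positive function $G(x')$, called the inflow, define

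$$A[Y,G]=\frac{G(X)\,\det D_{x'}X}{\partial_tY}.$$

The numerator solves the continuity equation of the flow above. This says exactly that

$$\nabla\cdot\big(A[Y,G]\,\nabla Y\big)=0.\tag{3.1}$$

For a channel in a box, $A[Y,G]$ equals $G(x')$ below and beside the box. Above the box it equals the outflow

$$H_\#G=(G\circ H^{-1})\det DH^{-1}.$$

Channels in disjoint horizontal slabs can be stacked by adding the functions $Y-t$, and their transfer maps then compose. The mirror image $2t_0-Y(x',2t_0-t)$ of a channel has the inverse transfer map.

Call a map of $\mathbb R^{d-1}$ *elementary* if, in some orthonormal coordinates, it has the form

$$(x_1,x_2,\dots)\mapsto(h(x_1),x_2,\dots),$$

where $h$ is an increasing smooth diffeomorphism of $\mathbb R$. Let $\mathcal H$ be the group generated by the elementary maps.

**Lemma 3.1.**

*(i) The group $\mathcal H$ contains translations, positive diagonal matrices, and the shears $x'\mapsto x'+F(x_i)e_l$, where $i\ne l$ and $F$ is smooth with bounded derivative.*

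*(ii) Let $U\subset\mathbb R^{d-1}$ be an open box with sides parallel to the axes, and let $I$ be an open interval. If $\mathcal C\subset U$ is compact, $H\in\mathcal H$ and $H(\mathcal C)\subset U$, then there is a channel in $U\times I$ whose transfer map agrees with $H$ on $\mathcal C$.*

*Proof.* (i) Translations and symmetric positive definite matrices belong to $\mathcal H$. So does every matrix $R\Delta R^{-1}$ with $\Delta$ positive diagonal, since it equals $(RR^\top)(R^{-\top}\Delta R^{-1})$. The identity

$$\begin{pmatrix}1&0\\1&1\end{pmatrix}=\begin{pmatrix}2&0\\2&1\end{pmatrix}\begin{pmatrix}1/2&0\\0&1\end{pmatrix}$$

then shows that $x_l\mapsto x_l+x_i$ belongs to $\mathcal H$. Applying successively

$$x_l\mapsto x_l+x_i,\qquad x_i\mapsto h(x_i),\qquad x_l\mapsto x_l-x_i,\qquad x_i\mapsto h^{-1}(x_i)$$

gives the shear by $x_i-h(x_i)$. Take $h=\mathrm{id}-F/N$ with $N$ a large integer, and repeat $N$ times.

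(ii) First let $H$ be elementary. We may assume that $h-\mathrm{id}$ has compact support. Let $\eta(t)$ increase smoothly from $0$ to $1$, with $\eta'$ compactly supported in $I$. Put

$$h_t=(1-\eta(t))\,\mathrm{id}+\eta(t)h,\qquad v(\cdot,t)=(\partial_th_t)\circ h_t^{-1}.$$

Let $P(x_1,t)$ be constant along the solutions of $dt/dx_1=-v$, with $P(0,t)=t$. Since $v$ is smooth and compactly supported, $P$ is globally defined and smooth. It satisfies $\partial_tP>0$ and $\partial_1P=v\,\partial_tP$, and $P=t$ for $t$ outside a compact subset of $I$.

Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near the convex hull of $\mathcal C\cup H(\mathcal C)$. Then

$$Y=t+\chi(x')(P-t)$$

is a channel, because $\partial_tY=1-\chi+\chi\,\partial_tP>0$. Its lines with labels in $\mathcal C$ are $t\mapsto(h_t(x_1),x_2,\dots)$, as required.

For a general $H$, let $\Delta$ be a dilation with a small ratio about a point of $U$, and write $H=\Delta^{-1}(\Delta H\Delta^{-1})\Delta$. The outer factors are products of coordinate scalings whose intermediate images stay in the box $U$. The middle factor is a product of elementary maps whose intermediate images stay in $U$ if the ratio is small enough. Stack the corresponding channels in disjoint subintervals of $I$. □

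### 3.2 Two generating channels

Put $k=d-2$ and write $x'=(s,\xi)\in\mathbb R\times\mathbb R^k$. Let

$$D=[-14,14]^{d-1},\qquad Q=[-14,14]^d.$$

For $g\in\{1,2\}$ define $\lambda_g$ by

$$n^k\lambda_g^{d-1}=1/g,\tag{3.2}$$

where $n$ is a fixed multiple of $29$, so large that $\lambda_1<29^{-k}/8$. For $j\in\{0,\dots,n-1\}^k$ put

$$\pi_j(s,\xi)=\big(s,(\xi+j)/n\big).$$

The thin boxes $\pi_j(D)\subset[-14,14]\times[-1,2]^k$ touch $\partial D$, so we bend their ends. Choose smooth odd functions $F_1,F_2$ such that

- $F_1=0$ on $[0,1]$, $0\le F_1'\le\frac12$, and $F_1(s)=s/2-1$ for $s\ge3$;
- $F_2=0$ on $[0,3]$, $0\le F_2'\le1$, and $F_2>0$ on $(3,\infty)$.

Define

$$\Psi(s,\xi)=\big(s-F_2(\xi_1+F_1(s)),\ \xi+F_1(s)e_1\big),\qquad\psi_j=\Psi\circ\pi_j.$$

The map $\Psi$ is a product of two shears. Hence $\Psi\in\mathcal H$ and $\det D\psi_j=n^{-k}$.

For $\xi_1\in[-1,2]$, the first component of $\Psi$ is increasing in $s$, equals $s$ for $|s|\le4$, and has modulus less than $14$ at $s=\pm14$. Moreover $F_1'=\frac12$ wherever $F_2'(\xi_1+F_1(s))\ne0$. So every row of $D\psi_j$ has absolute sum at most one. We conclude:

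(P1) The map $\psi_j$ sends $D$ into its interior and is $1$-Lipschitz for the maximum norm.

(P2) On $D$, we have $\psi_j=\pi_j$ where $|s|\le1$, and $\psi_j$ sends points with $|s|>1$ to points with $|s|>1$.

We say that two indices are in the same *class* if they are congruent modulo $29$ in every coordinate. Within a class the sets $\psi_j(D)$ are disjoint.

**Lemma 3.2.** *For $g\in\{1,2\}$ there are a channel $Y_g$ in $Q$ with identity transfer map, and disjoint cubes $Q_j=c_j+\lambda_gQ$ in the interior of $Q$, such that for $x=(x',t)\in Q$,*

$$Y_g(c_j+\lambda_gx)=Y_g(c_j)+g\lambda_gt,\qquad X_g(c_j+\lambda_gx)=\psi_j(x').\tag{3.3}$$

*Here $X_g$ is the label of $Y_g$. Cubes of one class lie at the same height, and different classes lie in disjoint horizontal slabs.*

*Proof.* Divide $(-14,14)$ into $4\cdot29^k$ equal intervals, and give four consecutive intervals to each class. Fix a class. It has $(n/29)^k$ elements.

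Divide $D$ into $\lfloor1/(2\lambda_g)\rfloor^{d-1}$ equal cells. By (3.2) their number is at least $3^{-k-1}n^k\ge(n/29)^k$. We can therefore place the cubes $c_j'+\lambda_gD$ of this class in the interiors of distinct cells, with some freedom in the centres $c_j'$.

In the first interval we construct a channel whose transfer map sends $\psi_j(x')$ to $c_j'+\lambda_gx'$, for all $x'\in D$ and all $j$ in the class. We use Lemma 3.1 in four steps.

1. Apply $\operatorname{diag}(1/n,1,\dots,1)\circ\Psi^{-1}$ to the union of the sets $\psi_j(D)$. This turns them into the disjoint cubes $(0,j/n)+D/n$ in the interior of $D$.
2. Working in disjoint boxes, shrink these cubes about their centres to a sufficiently small size.
3. Move the small cubes one at a time to the points $c_j'$, which we choose different from all the original centres. Since $d-1\ge2$, there are paths in the interior of $D$ that avoid all other centres. Each path is followed by finitely many short translations, each performed in a box that meets no other cube.
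4. Dilate each cube inside its own cell to $c_j'+\lambda_gD$.

In the second interval use the channel $t+\chi(x')(\vartheta(t)-t)$. Here $0\le\chi\le1$ is supported in the interior of $D$ and equals one near the cubes $c_j'+\lambda_gD$. The function $\vartheta$ satisfies $\vartheta'>0$, equals $t$ outside a compact part of the interval, and has slope $g$ on a subinterval of length $28\lambda_g$. It exists because $28g\lambda_g<7\cdot29^{-k}$. Let $Q_j$ be the product of $c_j'+\lambda_gD$ and this subinterval. The lines are vertical there.

Fill the last two intervals with the mirror image of the first two. The four intervals together then have identity transfer map. Stacking all classes gives (3.3). □

We *insert* a channel $Z$ in $Q$ into the cube $Q_j$ by replacing $Y_g$ there with

$$c_j+\lambda_gx\ \longmapsto\ Y_g(c_j)+g\lambda_gZ(x).$$

The result is again a channel in $Q$. Outside the cubes, $X_g$ is still constant along its lines. If $Z$ has transfer map $H$, then crossing $Q_j$ changes $X_g$ by the map $\psi_jH\psi_j^{-1}$, which we extend by the identity outside $\psi_j(D)$. This gives three rules.

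(R1) After insertions, the transfer map is the composition of these maps in order of height. Maps of the same class commute.

(R2) At a point outside the cubes, the coefficient is $A[Y_g,G]$, where $G$ is the push-forward of the inflow by the maps of the classes lying below that point.

(R3) In $Q_j$ the coefficient is the rescaled function $A[Z,G\circ\psi_j]$, where $G$ is the push-forward of the inflow by the maps of the lower classes.

No extra factor appears in (R3), because (3.2) and (3.3) give $\det D_{x'}X_g=g=\partial_tY_g$ on $Q_j$. This is why repeated insertion preserves uniform ellipticity.

### 3.3 A cascade of channels

We first describe the modification made in the smallest cubes. The elementary case in the proof of Lemma 3.1(ii), used with one horizontal variable, provides

$$P_0\in C_c^\infty\big((-1,1)\times(0,1)\big)$$

such that $t+P_0(s,t)$ is a planar channel with transfer map $h\ne\mathrm{id}$.

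Choose $\chi_1\in C_c^\infty(-1,1)$ with $\chi_1\ge0$ and $\sum_{i\in\mathbb Z}\chi_1(\cdot-i)=1$. In particular, $\chi_1=1$ near $0$. For a finite set $E\subset\mathbb Z^k$, let $H_E$ be the transfer map of the channel

$$Z_E=t+P_0(s,t)\sum_{j\in E}\prod_{i=1}^k\chi_1(\xi_i-j_i).$$

By a *column* we mean a set $\mathbb R\times(j+[0,1]^k)$ with $j\in\mathbb Z^k$. Its *vertices* are the points of $j+\{0,1\}^k$.

**Lemma 3.3.**

*(i) The map $H_E$ is the identity for $|s|\ge1$ and preserves every column. On a column it depends, up to translation, only on which vertices belong to $E$. It is the identity if none does, and it is $(s,\xi)\mapsto(h(s),\xi)$ if all do.*

*(ii) If $0\notin E$, then $H_{E\cup\{0\}}H_E^{-1}$ is the transfer map of a channel in $Q$, chosen from a fixed finite family.*

*Proof.* We have $\partial_{\xi_i}Z_E=0$ near $\{\xi_i\in\mathbb Z\}$, so the lines do not cross these hyperplanes. On a column, only its vertices contribute to the sum defining $Z_E$. This proves (i).

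For (ii), put $E'=E\cap[-1,1]^k$. By (i),

$$H_{E\cup\{0\}}H_E^{-1}=H_{E'\cup\{0\}}H_{E'}^{-1}.$$

Indeed, the two sides agree on columns with vertex $0$, and both are the identity on the other columns. The right side is realized by the mirror image of $Z_{E'}$ in $-1<t<0$, followed by $Z_{E'\cup\{0\}}$. There are finitely many sets $E'$. □

For $\nu\in\mathbb N$ put $B_\nu=\{0,\dots,\nu-1\}^k$. A *$\nu$-set* is a finite union of blocks $\nu j+B_\nu$ with $j\in\mathbb Z^k$. Define

$$H_E^\nu=\Delta_\nu^{-1}H_E\Delta_\nu,\qquad\Delta_\nu(s,\xi)=(s,\nu\xi).$$

These maps preserve $D$. If $\nu=n\nu'$, then (P2) and Lemma 3.3(i) give

$$\psi_j\circ H^{\nu'}_{E-\nu'j}=H_E^\nu\circ\psi_j\quad\text{on }D.\tag{3.4}$$

Fix $\Lambda\ge1$. Call a smooth function $\mu$ on $D$ *regular* if $\Lambda^{-1}\le\mu\le\Lambda$ and $\mu$ is $\Lambda$-Lipschitz for the maximum norm. By (P1), $\mu\circ\psi_j$ is then regular too.

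If $\mu$ is regular, $\nu=n\nu'$ and $E$ is a $\nu'$-set, then

$$c\le(H_E^\nu)_\#\mu\le C,\qquad\int_D\big|\nabla\big((H_E^\nu)_\#\mu\big)\big|\le C,\tag{3.5}$$

with constants depending only on $d$ and $\Lambda$. To see this, put $J_E=\det DH_E^{-1}$ and $W_E=H_E^{-1}-\mathrm{id}$, so that

$$(H_E^\nu)_\#\mu\,(x')=J_E(s,\nu\xi)\ \mu\big(x'+\Delta_\nu^{-1}W_E(s,\nu\xi)\big).$$

There are finitely many vertex patterns. Hence $J_E$, $1/J_E$, $\nabla J_E$ and $DW_E$ are uniformly bounded. On columns whose vertices lie in a single $\nu'$-block, $J_E$ and $W_E$ do not depend on $\xi$, so the gradient in (3.5) is at most $C$. The other columns account for a fraction at most $k/\nu'$ of $D$, and there the gradient is at most $C\nu$. This proves (3.5).

**Lemma 3.4.** *Let $m\ge1$ and $g_1,\dots,g_m\in\{1,2\}$. Put $\Gamma_0=1$, $\Gamma_i=g_1\cdots g_i$ and $\Sigma=\sum_{i=0}^m\Gamma_i^{-1}$. There are channels $Y$ and $\tilde Y$ in $Q$, with transfer maps $\mathrm{id}$ and $H$, such that the following holds for every regular $\mu$. The constants depend only on $d$ and $\Lambda$.*

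*(i) The functions $A[Y,\mu]$ and $A[\tilde Y,\mu]$ take values in $[c,C]$ and have total variation at most $C\Sigma$ on $Q$.*

*(ii) We have $|\nabla Y|\ge c$, $\ \|\nabla(Y-\tilde Y)\|_{L^2(Q)}\le C2^{-m}$, and*

$$\int_Q\big(|\nabla Y|^q+|\nabla\tilde Y|^q\big)\le C^q\sum_{i=0}^m8^{-i}\Gamma_i^q,\qquad q\ge1.$$

*(iii) We have $\int_D|\nabla(H_\#\mu)|\le C$ and $\int_D|H_\#\mu-\mu|^2\ge c$.*

*Proof.* **Construction.** For $i=m,m-1,\dots,0$, with $\nu=n^{m-i}$, we construct a channel $Y^i$ in $Q$ with identity transfer map. For each $\nu$-set $E$ disjoint from $B_\nu$, we also construct a channel $Y_E^i$ in $Q$ with transfer map

$$H^\nu_{E\cup B_\nu}\,(H_E^\nu)^{-1}.\tag{3.6}$$

Take $Y^m=t$, and take $Y_E^m$ from Lemma 3.3(ii).

Let $i<m$, $g=g_{i+1}$ and $\nu'=\nu/n$. We obtain $Y^i$ by inserting $Y^{i+1}$ into every cube of $Y_g$. To obtain $Y_E^i$, order the cubes by height, breaking ties arbitrarily, and put

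$$E_j=E\cup\bigcup_{l\text{ before }j}(\nu'l+B_{\nu'}).$$

Then $E_j-\nu'j$ is a $\nu'$-set disjoint from $B_{\nu'}$. Insert $Y^{i+1}_{E_j-\nu'j}$ into $Q_j$. By (3.4), the map associated with $Q_j$ agrees on $\psi_j(D)$ with

$$H^\nu_{E_j\cup(\nu'j+B_{\nu'})}\,(H^\nu_{E_j})^{-1}.$$

The two maps also agree elsewhere, because the latter is the identity outside $\pi_j([-1,1]^{d-1})\subset\psi_j(D)$. By (R1), their product telescopes to (3.6).

Set $Y=Y^0$ and $\tilde Y=Y^0_\emptyset$. Then $H=H^\nu_{B_\nu}$ with $\nu=n^m$.

**Proof of (i).** Consider the coefficient $A[Y_E^i,(H_E^\nu)_\#\mu]$ for $i<m$. By (R2), the complement of the cubes splits into $29^k+1$ horizontal pieces. On each piece the coefficient is $A[Y_g,(H^\nu_{E'})_\#\mu]$ for some $\nu'$-set $E'$. By (3.5), it lies in $[c,C]$ and its gradient has $L^1$ norm at most $C$.

By (R3), (3.4) and the constancy of $\det D\psi_j$, the coefficient in $Q_j$ is a rescaled copy of

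$$A\big[Y^{i+1}_{E_j-\nu'j},\ (H^{\nu'}_{E_j-\nu'j})_\#(\mu\circ\psi_j)\big].$$

Here we use that the other cubes of the same class do not affect the density on $\psi_j(D)$. This is a coefficient of the same type at level $i+1$, with the regular function $\mu\circ\psi_j$. At level $m$ there are finitely many channels, and the inflows are uniformly bounded above and below and uniformly Lipschitz. So the bounds $c$ and $C$ hold at every level.

Let $T_i$ be the supremum of the total variations at level $i$, over $E$ and $\mu$. The coefficients are smooth, so the boundaries of the cubes contribute nothing. Hence $T_m\le C$ and, by (3.2),

$$T_i\le C+n^k\lambda_{g_{i+1}}^{d-1}T_{i+1}=C+T_{i+1}/g_{i+1}.$$

It follows that $T_0\le C\Sigma$. The same argument, with all maps $H_E^\nu$ replaced by the identity, applies to $A[Y,\mu]$.

**Proof of (ii).** The cubes of generation $i$ have total volume

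$$|Q|\prod_{l\le i}n^k\lambda_{g_l}^d\le|Q|\,8^{-i}/\Gamma_i.$$

On these cubes, outside those of the next generation if there is one, both gradients have length between $c\Gamma_i$ and $C\Gamma_i$. This gives the lower bound and the $L^q$ bound. The two channels differ only in generation $m$, so

$$\|\nabla(Y-\tilde Y)\|_{L^2(Q)}^2\le C\,\Gamma_m8^{-m}\le C4^{-m}.$$

**Proof of (iii).** The first bound is (3.5). For $\xi\in[0,\frac12]^k$, Lemma 3.3(i) gives $H(s,\xi)=(h(s),\xi)$. Choose $s_0$ with $h^{-1}(s_0)\ne s_0$. For these $\xi$,

$$\Big|\int_{-14}^{s_0}(H_\#\mu-\mu)\,ds\Big|=\Big|\int_{s_0}^{h^{-1}(s_0)}\mu\,ds\Big|\ge\frac{|h^{-1}(s_0)-s_0|}{\Lambda}.$$

The Cauchy–Schwarz inequality and integration in $\xi$ finish the proof. □

### 3.4 The lower bound

**Assumption 2.** *The domain $\Omega\subset\mathbb R^d$, $d\ge3$, is a bounded convex polyhedron. The source $f\in L^\infty(\Omega)$ is nonnegative, is not identically zero, and vanishes near some point in the relative interior of a facet.*

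**Theorem 3.5.** *Let Assumptions 1 and 2 hold. There are constants $0<a_0<a_1$, $M$ and $c>0$, depending only on $\Omega$, $f$ and $\phi$, with the following property. For every $\delta\in[0,1]$ there exist $u,\tilde u\in K_\phi(M)$ such that*

$$\|\nabla y(u)-\nabla y(\tilde u)\|\le\delta,\qquad\min\big\{\|u-\tilde u\|,\ \|\sigma(u)-\sigma(\tilde u)\|\big\}\ge c\,S_\phi(\delta)^{-1/2}.\tag{3.7}$$

*For $\delta>0$ both coefficients can be taken in $C^\infty(\overline\Omega)$. If $\sum_j1/\phi(j)<\infty$, then two elements of $K_\phi(M)$ have the same state and different fluxes.*

*Proof.* **Step 1: a state that is affine on a box.** Let $y_0\in H_0^1(\Omega)$ solve $-\Delta y_0=f$. Barriers on supporting slabs give $0\le y_0\le C\operatorname{dist}(\cdot,\partial\Omega)$. The interior gradient estimate then gives $\nabla y_0\in L^\infty(\Omega)$.

Place the point of Assumption 2 at the origin, with $\Omega=\{t<0\}$ nearby. There $y_0$ is harmonic and smooth up to the facet. By Hopf's lemma, $\nabla y_0(0)=-\beta e_d$ with $\beta>0$. Put $z=-y_0/\beta$ and

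$$Z=z+\zeta(x/\varepsilon)(t-z),$$

where $\zeta\in C_c^\infty((-2,2)^d)$ equals one on $[-1,1]^d$. Then $Z=0$ on $\partial\Omega$, and $|\nabla Z-e_d|\le C\varepsilon$ for $|x|_\infty\le5\varepsilon$. Fix a small $\varepsilon\in(0,1)$.

On $[-4\varepsilon,4\varepsilon]^{d-1}\times[-3\varepsilon,0]$, solve

$$\nabla Z\cdot\nabla\log u_0=-\Delta Z,\qquad u_0=1\ \text{ at }t=-3\varepsilon,$$

along the gradient lines. These lines are nearly vertical, and $\Delta Z=0$ there outside the support of the cutoff. Hence $u_0=1$ near the bottom and the sides of this box. Extend $u_0$ by one. It is smooth and positive, and $y(u_0)=-\beta Z$. On $(-\varepsilon,\varepsilon)^{d-1}\times(-\varepsilon,0)$ we have $Z=t$, so there $u_0$ depends only on $x'$.

**Step 2: choice of the $g_i$.** Put

$$\gamma_i=\inf_{q\in\{1,2,4,\dots\}}2^{i/q}\,\frac{\phi(q)}{\phi(1)},\qquad i\ge0.$$

Then $\gamma_0=1$ and $\gamma_i\le\gamma_{i+1}\le2\gamma_i$. Let $\Gamma_i$ be the largest power of two not exceeding $\gamma_i$. Then $g_i=\Gamma_i/\Gamma_{i-1}\in\{1,2\}$.

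For real $q\ge1$, using the largest power of two not exceeding $q$ gives $\Gamma_i\le4^{i/q}\phi(q)$. Therefore

$$\sum_{i\ge0}8^{-i}\Gamma_i^q\le2\phi(q)^q.\tag{3.8}$$

In the other direction, $1/\Gamma_i\le2\phi(1)\sup_q2^{-i/q}/\phi(q)$, where $q$ runs over the powers of two. Separate $q\le m$ from $q>m$, and use $\sum_{i\ge0}2^{-i/q}\le2q$. For $m\ge1$ this gives

$$\Sigma=\sum_{i=0}^m\frac1{\Gamma_i}\le C\Big(\sum_{\substack{q\le m\\ q\in\{1,2,4,\dots\}}}\frac q{\phi(q)}+\frac m{\phi(m)}\Big)\le C\sum_{j=1}^m\frac1{\phi(j)}.\tag{3.9}$$

The last step uses the monotonicity of $\phi$.

**Step 3: the case $\delta>0$.** Take $Y$, $\tilde Y$ and $H$ from Lemma 3.4. Put

$$\ell=\frac{\varepsilon}{56}\,\Sigma^{-1/(d-1)},\qquad x_*=(0,-\varepsilon/2),\qquad Q_*=x_*+\ell Q.$$

The cube $Q_*$ lies in the box where $Z=t$. The function $\mu(x')=u_0(\ell x',-\varepsilon/2)$ is regular for a fixed $\Lambda$. Let $R$ be the part of $\Omega$ vertically above $Q_*$. Its height is at least $\varepsilon/4$.

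For $x\in Q$ define

$$u(x_*+\ell x)=A[Y,\mu](x),\qquad y(x_*+\ell x)=-\beta\big(-\varepsilon/2+\ell Y(x)\big).$$

Define $\tilde u$ and $\tilde y$ on $Q_*$ in the same way from $\tilde Y$. On $R$ put $\tilde u=(H_\#\mu)(x'/\ell)$. Wherever they are not yet defined, let the coefficients equal $u_0$ and the states equal $-\beta Z$.

The pieces join smoothly. By (3.1), and because $\tilde u$ does not depend on $t$ in $R$, we have $y=y(u)$ and $\tilde y=y(\tilde u)$.

By Lemma 3.4, both coefficients lie between fixed positive constants $a_0$ and $a_1$. Their total variations are at most

$$C\big(1+\ell^{d-1}\Sigma+\ell^{d-2}\big)\le C.$$

By Lemma 3.4(ii) and (3.8), both gradients have $L^q$ norm at most $C\phi(q)$. Thus $u,\tilde u\in K_\phi(M)$ for a fixed $M$. We also have $\|\nabla(y-\tilde y)\|\le C2^{-m}$ and

$$|\nabla y|\ge c\min\{1,|\nabla y_0|\}.\tag{3.10}$$

On $R$ we have $\nabla y=\nabla\tilde y=-\beta e_d$. Lemma 3.4(iii) therefore gives

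$$\beta^{-2}\int_R|\sigma(u)-\sigma(\tilde u)|^2=\int_R|u-\tilde u|^2\ge c\,\ell^{d-1}\ge c/\Sigma.$$

Choose $m=m_0+\lceil\log_2(1/\delta)\rceil$, with $m_0\ge1$ fixed so that $C2^{-m}\le\delta$. Then $\Sigma\le CS_\phi(\delta)$ by (3.9) and (2.1). This proves (3.7).

**Step 4: the case $\delta=0$.** Take the pairs $(u_l,\tilde u_l)$ of Step 3 for $\delta=1/l$. By BV compactness, a subsequence converges almost everywhere to a pair $(u,\tilde u)$ in $K$. Since

$$a_0\|\nabla(y(u_l)-y(u))\|\le\|(u_l-u)\nabla y(u)\|\to0,$$

the states converge in $H^1$ and the fluxes in $L^2$. The same holds for $\tilde u_l$. The bounds defining $K_\phi(M)$, as well as (3.7) and (3.10), pass to the limit. □

The estimate (2.8) is uniform over sources with a given lower bound and a given $L^2$ bound. In this form it is also sharp.

**Corollary 3.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded convex polyhedron, and let $\phi$ be as in Assumption 1. There are positive constants $a_0,a_1,M,f_0,c$ with the following property. For every $\delta\in[0,1]$ there are a source $f_\delta\ge f_0$ with $\|f_\delta\|\le M$, and two coefficients that satisfy the hypotheses of Theorem 2.2 for this source and have $L^2$ distance at least $c\,S_\phi(\delta)^{-1/2}$. If $\phi$ is bounded, the sources $f_\delta$ are uniformly bounded.*

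*Proof.* Let $f=\mathbf 1_{\Omega\setminus B}$, where $B$ is a small ball centred in the relative interior of a facet. As $B$ shrinks, local $W^{2,q}$ estimates show that $y_0$ converges in $C^1$, near the centre, to the solution with source one. By Hopf's lemma we can fix $B$ so that $|\nabla y_0|\ge c$ on $B\cap\Omega$.

Take $u,\tilde u$ from Theorem 3.5 with data error $a_0\delta/a_1$, and write $y=y(u)$. Put $\omega=1+\|y\|_{L^\infty}-y$, and define

$$u'=\omega u,\qquad\tilde u'=u'+\tilde u-u,\qquad f_\delta=\omega f+u|\nabla y|^2.$$

Both new coefficients are at least $a_0$, and they are uniformly bounded in $L^\infty$ and in $BV$. By (3.10), $f_\delta\ge f_0>0$. The upper bounds on $f_\delta$ follow from those on $\nabla y$.

A direct computation shows that $y$ is the state of $u'$ for the source $f_\delta$. Let $\tilde y'$ be the state of $\tilde u'$ for this source. For $v\in H_0^1(\Omega)$,

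$$\int_\Omega\tilde u'\nabla(y-\tilde y')\cdot\nabla v=\int_\Omega(\tilde u-u)\nabla y\cdot\nabla v=\int_\Omega\tilde u\,\nabla(y-y(\tilde u))\cdot\nabla v,$$

where $y(\tilde u)$ refers to the source $f$. Hence $\|\nabla(y-\tilde y')\|\le\delta$. Since $\tilde u'-u'=\tilde u-u$, the claim follows after enlarging $a_1$ and $M$. □

## 4 Application to the $L^2$-TV model (1.2)

We now bound the error of the regularized solution. An approximate minimizer is sufficient, which is what an iterative method provides.

**Theorem 4.1.** *Let Assumption 1 hold and let $0<\delta\le1$.*

*(i) Suppose that $u^\dagger\in K_\phi(M)$ and $\|\nabla y_\delta-\nabla y(u^\dagger)\|\le\delta$. Choose $\delta^2\le\tau\le\delta$ and $0\le\alpha\le\tau$. Then every $u_\delta\in K$ with $\mathcal J(u_\delta)\le\inf_K\mathcal J+\tau$ satisfies*

$$\|\sigma(u_\delta)-\sigma(u^\dagger)\|\le C\,S_\phi(\delta)^{-1/2}.$$

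*If $f\ge f_0>0$, then also $\|u_\delta-u^\dagger\|\le C\,S_\phi(\delta)^{-1/2}$. The constants have the same dependence as in Theorem 2.2.*

*(ii) Let Assumption 2 hold, and take $a_0,a_1,M$ from Theorem 3.5. Then every method that reconstructs the flux, or the coefficient, from data with error at most $\delta$ has worst-case $L^2$ error at least $c\,S_\phi(\delta)^{-1/2}$ over $K_\phi(M)$. In particular, (1.2) is order optimal for the flux in this setting.*

*Proof.* (i) Comparing with $u^\dagger$ gives

$$\mathcal J(u_\delta)\le\frac{a_1}2\delta^2+\frac\tau2a_1^2|\Omega|+\tau M+\tau\le C\tau.$$

Hence $\|u_\delta\|_{TV}\le C$ and

$$\|\nabla y(u_\delta)-\nabla y(u^\dagger)\|\le\delta':=C\sqrt\delta.$$

If $\delta'>1$, then $S_\phi(\delta)\le C$ and the claim is trivial. Otherwise we apply Theorem 2.2, which needs no gradient bound for $y(u_\delta)$. The sums $S_\phi(\delta')$ and $S_\phi(\delta)$ have comparable numbers of terms, so $S_\phi(\delta')\ge c\,S_\phi(\delta)$ by (2.1).

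(ii) Take $u,\tilde u$ from Theorem 3.5. The observation $\nabla y(u)$ is admissible for both. By the triangle inequality, any output computed from it has, for one of the two, an error of at least half the distance in (3.7). □

## 5 Conclusions

For coefficients of bounded variation and a nonnegative source, the growth of the $L^q$ norms of the observed gradient controls the stability of the flux. It also controls the stability of the coefficient when the source is uniformly positive. The modulus is $S_\phi(\delta)^{-1/2}$, and the convex model (1.2) attains it. For $d\ge3$ it cannot be improved in the settings of Theorem 3.5 and Corollary 3.6, where divergence of $\sum_j1/\phi(j)$ is necessary and sufficient for uniqueness.

The lower bounds have three limitations. They require a large contrast $a_1/a_0$. They use two horizontal directions, so we claim no sharpness for $d=2$. Finally, the positive source in Corollary 3.6 depends on $\delta$, and we do not know whether (2.8) is sharp for a fixed constant source.

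## References

[1] Aizenman, M.: On vector fields as generators of flows: a counterexample to Nelson's conjecture. Ann. of Math. **107**, 287–296 (1978).

[2] Alessandrini, G.: An identification problem for an elliptic equation in two variables. Ann. Mat. Pura Appl. **145**, 265–296 (1986).

[3] Ambrosio, L., Fusco, N., Pallara, D.: Functions of bounded variation and free discontinuity problems. Oxford University Press, Oxford (2000).

[4] Bachmayr, M., Nguyen, V.K.: Identifiability of diffusion coefficients for source terms of non-uniform sign. arXiv:1809.05178.

[5] Bianchini, S., Gusev, N.A.: Steady nearly incompressible vector fields in 2D: chain rule and renormalization. arXiv:1408.2932.

[6] Bonito, A., Cohen, A., DeVore, R., Petrova, G., Welper, G.: Diffusion coefficients estimation for elliptic partial differential equations. SIAM J. Math. Anal. **49**(2), 1570–1592 (2017). arXiv:1609.05231.

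[7] Bressan, A.: A lemma and a conjecture on the cost of rearrangements. Rend. Sem. Mat. Univ. Padova **110**, 97–102 (2003).

[8] Briane, M., Milton, G.W., Treibergs, A.: Which electric fields are realizable in conducting materials? ESAIM Math. Model. Numer. Anal. **48**, 307–323 (2014).

[9] Cheeger, J., Kleiner, B., Naor, A.: Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. Acta Math. **207**, 291–373 (2011).

[10] Chen, Z., Zou, J.: An augmented Lagrangian method for identifying discontinuous parameters in elliptic systems. SIAM J. Control Optim. **37**(3), 892–910 (1999).

[11] Crasta, G., De Cicco, V.: Anzellotti's pairing theory and the Gauss–Green theorem. Adv. Math. **343**, 935–970 (2019).

[12] Crippa, G., Gusev, N., Spirito, S., Wiedemann, E.: Failure of the chain rule for the divergence of bounded vector fields. Ann. Sc. Norm. Super. Pisa Cl. Sci. **17**, 1–18 (2017).

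[13] Depauw, N.: Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. C. R. Math. Acad. Sci. Paris **337**, 249–252 (2003).

[14] Feng, T., Tian, W.: An inexact ADMM with linear convergence and its application to inverse coefficient problems. Preprint.

[15] Hào, D.N., Quyen, T.N.T.: Convergence rates for total variation regularization of coefficient identification problems in elliptic equations I. Inverse Problems **27**(7), 075008 (2011).

[16] Li, Y.Y., Vogelius, M.: Gradient estimates for solutions to divergence form elliptic equations with discontinuous coefficients. Arch. Ration. Mech. Anal. **153**, 91–151 (2000).

[17] OpenAI: Nonuniqueness for bounded measurable scalar conductivities in three dimensions. Preprint, github.com/openai/math (2026).

[18] Vainikko, G., Kunisch, K.: Identifiability of the transmissivity coefficient in an elliptic boundary value problem. Z. Anal. Anwend. **12**, 327–341 (1993).

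[19] Yudovich, V.I.: Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid. Math. Res. Lett. **2**, 27–38 (1995).

[20] Sharp nonuniqueness for Calderón's problem below $W^{1,2}$. Preprint, arXiv:2612.48640.
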